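\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\title{Uniform stability of a damped Kirchhoff string\\ by means of two energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gorain and Bose that the energy of a
viscously damped Kirchhoff string with fixed ends decays exponentially,
uniformly in the initial data. The string has two nonnegative energies. The
dissipation of one controls the kinetic part of the motion, that of the other
controls the elastic part, and the theorem follows by addition. No auxiliary
parameter is needed. The result holds for strong solutions, and for weak
solutions of finite energy which obey the energy inequality.
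\end{abstract}

\section{Introduction}

A string held at both ends must lengthen when it is deflected, so its tension
rises with the amplitude of vibration. Kirchhoff's model accounts for this
effect. In the form given by Anand \cite{An} for motion not confined to a
plane, the transverse deflection $\bu(x,t)\in\mathbb{R}^2$ satisfies
\begin{equation}\label{eq}
\bu_{tt}+2\delta\bu_t=\bff,\qquad
\bff=\bigl(a^2+b\|\bu_x\|^2\bigr)\bu_{xx},\qquad 0<x<l,\quad t>0.
\end{equation}
Here $\delta,a,l>0$ and $b\ge0$ are constants, and $\|\cdot\|$ and
$(\cdot,\cdot)$ denote the norm and inner product of $L^2(0,l;\mathbb{R}^2)$.
The boundary and initial conditions are
\begin{gather}
\bu(0,t)=\bu(l,t)=\mathbf{0},\label{bc}\\
\bu(x,0)=\bu_0(x),\qquad \bu_t(x,0)=\bu_1(x).\label{ic}
\end{gather}
Gorain and Bose \cite{GB} proved that the energy $E(t)$ of this system decays
exponentially, with constants independent of the data. For earlier work on
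damped Kirchhoff equations see Dix \cite{Di}.

Such estimates are usually obtained in one of three ways. The first, used in
\cite{GB}, perturbs $E$ by a term containing $\epsilon(\bu,\bu_t)$; see Chen
\cite{Ch}, Haraux and Zuazua \cite{HZ} and, for recent linear versions,
\cite{EKL,Co}. One restricts $\epsilon$ once to keep the functional positive,
and again to absorb a term of the wrong sign in its derivative. The second,
found in Ghidaglia and Temam \cite{GT} and Cimatti \cite{Ci}, uses the variable
$\bu_t+\epsilon\bu$ with $\epsilon$ small. An indefinite term then appears in
the derivative and has to be absorbed. The third, described by Komornik
\cite{Ko}, establishes $\int_s^\infty E\,\dd t\le CE(s)$ by multipliers and then
applies a lemma on integral inequalities.

The proof below needs no parameter, no absorption and no such lemma. The left
side of \eqref{eq} is the time derivative of $\bu_t+2\delta\bu$. We put this
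quantity in place of the velocity in the energy, and add the result to $E$.

The ingredients have precedents. The quantity $\bu_t+2\delta\bu$ is the variable
of Li\'enard \cite{Li}, and the energy formed from it is a classical Lyapunov
function for ordinary differential equations. Dalalyan and Riou-Durand \cite{DR}
use this variable together with the velocity to prove contraction for the
kinetic Langevin diffusion. Ghisi and Gobbino \cite{GG1} use a similar sum of
squares for the Fourier modes of linear damped wave equations. Finally, the sum
of our two energies is twice the functional of \cite{GB} at the value
$\epsilon=\delta$ (see Remark~1). What is offered here is therefore not a new
functional, but a splitting of it which removes the estimates just described.

\section{The two energies of the system}

The energy of the string is $E=K+U$, where the kinetic and elastic parts are
\begin{equation}\label{KU}
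K=\frac12\|\bu_t\|^2,\qquad
U=\frac{a^2}{2}\|\bu_x\|^2+\frac b4\|\bu_x\|^4 .
\end{equation}
We compute first with a \emph{strong solution}, meaning that $\bu,\bu_t,\bu_{tt}$
are continuous in $t\ge0$ with values in $H^2\cap H^1_0$, $H^1_0$, $L^2$
respectively. Integration by parts and \eqref{bc} give
\begin{equation}\label{parts}
U'=-(\bff,\bu_t),\qquad
(\bff,\bu)=-a^2\|\bu_x\|^2-b\|\bu_x\|^4\le-2U,
\end{equation}
where a prime denotes $\dd/\dd t$. From \eqref{eq} we get the usual energy law
\begin{equation}\label{dE}
E'=(\bu_{tt}-\bff,\bu_t)=-4\delta K .
\end{equation}
For exponential decay we would like $K+U$ on the right side. The second energy
will supply the missing $U$.

\medskip
\noindent{\bf Theorem.} {\it Let $\bu$ solve \eqref{eq}--\eqref{ic} with
$\bu_0\in H^1$ vanishing at the ends and $\bu_1\in L^2$, either as a strong
solution or, more generally, as a weak solution obeying the energy inequality
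\eqref{EI}. Then
\begin{equation}\label{main}
E(t)\le M\ee^{-\mu t}E(0),\quad t\ge0,\qquad\text{where}\quad
M=3+\frac{8\delta^2l^2}{a^2},\quad \mu=\frac{4\delta}{M}.
\end{equation}}

To prove this for a strong solution, define
\begin{equation}\label{F}
F=\frac12\|\bp\|^2+U,\qquad \bp=\bu_t+2\delta\bu .
\end{equation}
Equation \eqref{eq} says that $\bp_t=\bff$. So by \eqref{parts},
\begin{equation}\label{dF}
F'=(\bff,\bp)-(\bff,\bu_t)=2\delta(\bff,\bu)\le-4\delta U .
\end{equation}
Since $\bu(0,t)=\mathbf 0$, Schwarz's inequality gives
$|\bu(x,t)|^2\le l\|\bu_x\|^2$, and hence $\|\bu\|^2\le2l^2U/a^2$. As
$0\le F\le\|\bu_t\|^2+4\delta^2\|\bu\|^2+U$, the sum $V=E+F$ satisfies
\begin{equation}\label{cmp}
E\le V\le ME .
\end{equation}
Adding \eqref{dE} and \eqref{dF}, we find $V'\le-4\delta E\le-\mu V$. Thus
$\ee^{\mu t}V$ is nonincreasing, and
\begin{equation}\label{end}
E(t)\le V(t)\le\ee^{-\mu t}V(0)\le M\ee^{-\mu t}E(0).
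\end{equation}
This completes the proof for strong solutions. Weak solutions are treated in
\S3.

\medskip
\noindent{\it Remark 1.} Expanding the square in \eqref{F} gives
\begin{equation}\label{G}
V=2(E+\delta G),\qquad G=(\bu_t,\bu)+\delta\|\bu\|^2 .
\end{equation}
Gorain and Bose work with $E+\epsilon G$. They estimate $G$ from both sides and
require $\epsilon<\min\{\delta,\pi a/l\}$. In the form $E+F$, the lower bound
$V\ge E$ needs no estimate, however large the damping or the length may be.

\medskip
\noindent{\it Remark 2.} The constants in \eqref{main} were chosen for brevity,
and the same argument gives better ones. Put $k=\delta l/(\pi a)$, and use
Wirtinger's inequality $\|\bu\|\le(l/\pi)\|\bu_x\|$, valid for $\bu\in H^1_0$
\cite{HLP}. Then
\[
F\le\bigl(\sqrt K+2k\sqrt U\bigr)^2+U\le RE,\qquad R=1+2k+4k^2 .
\]
Since $\bu_t=\bp-2\delta\bu$, the roles of $E$ and $F$ can be exchanged, so that
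$E\le RF$. Hence \eqref{cmp} may be replaced by $(1+R^{-1})E\le V\le(1+R)E$, and
the decay estimate holds with
\[
M=1+2k+4k^2,\qquad \mu=\frac{2\delta}{1+k+2k^2}.
\]
This $\mu$ is the best rate given in \cite[eq.~(19)]{GB} for $k\le1$, and it is
now available for every $k$. The factor accompanying it there is
$(1+k+2k^2)/(1-k)=R+4k^3/(1-k)$, which exceeds $R$ and is unbounded as
$k\uparrow1$.

\section{Weak solutions of finite energy}

In \cite{GB} the solution is differentiated as freely as in \S2, and for such
solutions nothing remains to be proved. Data in $H^1\times L^2$, however, need
not give that much smoothness. We now check that the argument survives whenever
the energy law does, even as an inequality.

By a \emph{weak solution} we mean a solution of \eqref{eq} in the sense of
distributions with
\[
\bu\in L^\infty_{\rm loc}([0,\infty);H^1_0),\qquad
\bu_t\in L^\infty_{\rm loc}([0,\infty);L^2).
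\]
Then $\bff$ and $\bu_{tt}$ are locally bounded in $H^{-1}$. After modification on
a null set of times, $\bu$ and $\bu_t$ are locally Lipschitz in $L^2$ and
$H^{-1}$ respectively, and hence weakly continuous in $H^1_0$ and $L^2$. So
\eqref{ic} is meaningful, and $E,F,V$ are defined at every time. The
\emph{energy inequality} is the requirement
\begin{equation}\label{EI}
E(t)-E(s)\le-4\delta\int_s^tK\,\dd\tau\qquad\text{for all }t\ge s,
\end{equation}
for $s=0$ and for almost every $s>0$. We call these values of $s$ admissible.

The bounds \eqref{cmp} and the second relation in \eqref{parts} remain valid,
with $(\cdot,\cdot)$ also denoting the pairing of $H^{-1}$ with $H^1_0$. By the
product rule (see the Appendix), $G$ is locally Lipschitz and
\[
G'=\|\bu_t\|^2+(\bu_{tt}+2\delta\bu_t,\bu)=2K+(\bff,\bu)\le2K-2U
\]
almost everywhere. Together with \eqref{G} and \eqref{EI} this gives, for
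admissible $s$ and all $t\ge s$,
\[
V(t)-V(s)\le-4\delta\int_s^tE\,\dd\tau\le-\mu\int_s^tV\,\dd\tau .
\]
In particular $V(\tau)\ge V(t)$ for almost every $\tau<t$, and therefore
\[
\bigl(1+\mu(t-s)\bigr)V(t)\le V(s).
\]
Apply this on each interval of a partition $0=s_0<\dots<s_n=t$ in which
$s_0,\dots,s_{n-1}$ are admissible. As the mesh tends to zero, the product of the
factors $1+\mu(s_j-s_{j-1})$ tends to $\ee^{\mu t}$. Hence
$\ee^{\mu t}V(t)\le V(0)$, and \eqref{end} follows as before. The theorem is now
proved in full.

\medskip
\noindent{\it Remark 3.} The proof in \cite{GB} starts from the identity
\eqref{dE}, which implies \eqref{EI}. So every solution covered by that proof is
covered here. Whether all weak solutions of a Kirchhoff equation satisfy the
energy identity is a separate question, recorded as open for the undamped
equation in \cite{GG2}. We make no claim about weak solutions violating
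\eqref{EI}, should there be any. As in \cite{GB}, the theorem estimates a given
solution and does not assert that one exists.

\section{Conclusion}

For strong solutions, uniform stability of the damped Kirchhoff string comes down
to the two relations $E'=-4\delta K$ and $F'\le-4\delta U$, together with the
bound of $F$ by a multiple of $E$. Their sum, in integrated form, persists for
weak solutions obeying the energy inequality. The resulting constants are
explicit, hold for every $\delta>0$, and depend neither on the initial data nor
on the coefficient $b$ of the nonlinearity.

\section*{Appendix}

We verify the standard product rule used in \S3. For a weak solution let
$\phi=(\bu_t,\bu)$. Then
\[
\phi(t+h)-\phi(t)=\bigl(\bu_t(t+h)-\bu_t(t),\,\bu(t)\bigr)
+\bigl(\bu_t(t+h),\,\bu(t+h)-\bu(t)\bigr).
\]
Estimate the first term in $H^{-1}\times H^1_0$ and the second in
$L^2\times L^2$. Both are $O(|h|)$ uniformly on bounded time intervals, so $\phi$
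is locally Lipschitz. For almost every $t$, the difference quotients of $\bu_t$
and $\bu$ converge strongly in $H^{-1}$ and $L^2$ respectively, while
$\bu_t(t+h)\to\bu_t(t)$ weakly in $L^2$. Dividing by $h$ and letting $h\to0$, we
get $\phi'=(\bu_{tt},\bu)+\|\bu_t\|^2$. In the same way $\|\bu\|^2$ is locally
Lipschitz, with derivative $2(\bu_t,\bu)$.

\end{document}
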